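\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\newcommand{\tT}{\tilde{\mathcal{T}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\title{A Short Proof of Second-Order Cone Representability\\
for the Rank-One Substructure of the Pooling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the pooling problem, the flows through a pool form a nonnegative matrix of
rank at most one, and capacities bound its row sums, its column sums and its
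total. Jalilian and Kocuk proved that the convex hull of these matrices is
second-order cone representable. Their proof combines an analysis of extreme
points with a general theorem on quadratic equations over polytopes and a
disjunctive argument. In this paper, we write down one formula for the convex
hull and verify its two inclusions directly. The argument uses only elementary
facts about vertices of polytopes. It covers all admissible bounds, and it
applies unchanged when the row sums and the column sums range over arbitrary
nonnegative polytopes.
\end{abstract}

\noindent{\bf Keywords:} pooling problem; convex hull; rank-one matrices;
second-order cone programming

\section{Introduction}\label{sec:introduction}

The \emph{pooling problem}, which goes back to \citet{haverly}, asks for a
cheapest way to route raw materials through intermediate tanks, called pools,
so that the final products meet their quality requirements. All streams leaving
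a pool have the same composition, and this makes the problem nonconvex. One way
to obtain strong relaxations is to convexify the constraints of each pool
separately.

\citet{dks} expressed the common composition as a rank-one condition on the
flow matrix of the pool. They showed that the convex hull is a polytope if,
besides the total, only the row sums or only the column sums are bounded. With
both families of bounds, they showed for $2\times2$ matrices that it is
second-order cone representable and need not be polyhedral.

\citet{jk} established second-order cone representability in all dimensions.
Theirs is the only proof known to us, and it has three stages. A perturbation
lemma shows that an extreme point has at most one row sum and one column sum
strictly between their bounds. Each pattern of active bounds is then treated in
one of three cases. The main case is reduced to four variables and settled by
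the theorem of \citet{sd} that the solutions of a quadratic equation in a
polytope have a second-order cone representable convex hull. That theorem in
turn rests on a classification of quadrics, an induction over faces and results
on reverse convex sets. Finally, the pieces are joined by the theorem on convex
hulls of unions of representable sets \citep{bn}.

We give a direct proof that uses neither of these two theorems and has no
patterns or cases to analyze. A nonnegative rank-one matrix with row sums $y$,
column sums $z$ and total $s$ equals $yz^\top/s$. For fixed $s$, this expression
is bilinear, so only the vertices of the set of feasible pairs $(y,z)$ with
total $s$ matter. Each of these is a convex combination of \emph{two} vertices
of a polytope that does not depend on $s$, and the products of two nonnegative
weights are described by one second-order cone constraint. The outcome is an
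explicit formula for the convex hull.

Several ingredients come from earlier work. Varying one factor of a rank-one
matrix while the total stays fixed is the idea behind the perturbation arguments
of \citet{dks} and \citet[Lemma~1]{jk}. The cone in our formula is the cone of
nonnegative scaled diagonally dominant matrices, which \citet{gps} used to
approximate the completely positive cone. Convexification through products of
barycentric coordinates appears in \citet{ab}. Replacing a denominator by a
linear normalization is the device of \citet{cc}, which \citet{hlt} developed
for convex hulls. Our contribution is the exact formula that combines these
ideas, and its proof. No result of these papers is assumed.

Section~\ref{sec:soc} states the formula and contains the whole proof.
Section~\ref{sec:size}, which the proof does not need, discusses the size and
scope of the formula. Section~\ref{sec:conclusion} concludes.

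\medskip
\noindent{\bf Notation:} We write $[n]$ for $\{1,\dots,n\}$, $e$ for an all-ones
vector and $e_p$ for a standard basis vector. A set is \emph{second-order cone
representable} if it is a linear image of a set defined by finitely many linear
constraints and constraints of the form $\|A\xi+b\|_2\le c^\top\xi+d$.

\section{Main Results}\label{sec:main}

Fix bounds $0\le l\le u$ in $\mathbb{R}^m$, $0\le l'\le u'$ in $\mathbb{R}^n$
and $0\le L\le U$ in $\mathbb{R}$. The set studied by \citet{jk} is
\[
\tT:=\left\{X\in\mathbb{R}_+^{m\times n}:\
l\le Xe\le u,\ \ l'\le X^\top e\le u',\ \ L\le e^\top Xe\le U,\ \
\rank(X)\le1\right\}.
\]
For a pool, $Xe$ lists the inflows, $X^\top e$ lists the outflows and
$e^\top Xe$ is the throughput. We work with the polytope of admissible inflows
and outflows,
\[
\cP:=\left\{(y,z)\in\mathbb{R}^m\times\mathbb{R}^n:\
l\le y\le u,\ \ l'\le z\le u',\ \ L\le e^\top y=e^\top z\le U\right\}.
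\]
If $\cP$ is empty, then so is $\tT$, and its convex hull is trivially
representable. Hence, we assume that $\cP\ne\emptyset$.

Let $N$ be the number of vertices of $\cP$. We store their $y$-parts as the
columns of $Y\in\mathbb{R}^{m\times N}$ and their $z$-parts, in the same order,
as the columns of $Z\in\mathbb{R}^{n\times N}$. Thus,
\begin{equation}\label{eq:vertices}
\cP=\{(Yw,Zw):\ w\in\Delta\},\qquad\text{where }
\Delta:=\{w\in\mathbb{R}_+^N:\ e^\top w=1\}.
\end{equation}
Let $\cK$ be the cone of all finite nonnegative combinations of matrices
$ww^\top$, where $w\in\Delta$ has at most two nonzero entries. Finally, put
$\delta:=0$ if $0\in\tT$ (that is, if all lower bounds vanish), and $\delta:=1$
otherwise.

\subsection{An Explicit Second-Order Cone Representation}\label{sec:soc}

Our goal is the following explicit form of Theorem~1 of \citet{jk}.

\begin{theorem}\label{thm:main}
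We have
\begin{equation}\label{eq:hull}
\conv(\tT)=\left\{YWZ^\top:\ W\in\cK,\ \ \delta\le e^\top YWe\le1\right\}.
\end{equation}
In particular, $\conv(\tT)$ is second-order cone representable.
\end{theorem}

Two short lemmas prepare the proof. The first is known
\citep[Proposition~1 and Theorem~1]{gps}, and we prove it for completeness.

\begin{lemma}\label{lem:cone}
The cone $\cK$ is second-order cone representable. Specifically, it consists of
the matrices
\begin{equation}\label{eq:cone}
\sum_{1\le p\le q\le N}
\Big(a_{pq}\,e_pe_p^\top+b_{pq}\,(e_pe_q^\top+e_qe_p^\top)
+c_{pq}\,e_qe_q^\top\Big),\qquad (a_{pq},b_{pq},c_{pq})\in\cQ,
\end{equation}
where
\[
\cQ:=\{(a,b,c)\in\mathbb{R}_+^3:\ b^2\le ac\}
=\{(a,b,c):\ b\ge0,\ \|(2b,\,a-c)\|_2\le a+c\}.
\]
\end{lemma}

\begin{proof}
The matrices \eqref{eq:cone} form a convex cone. It contains $\cK$, because for
$w=\alpha e_p+\beta e_q$ with $\alpha,\beta\ge0$, the matrix $ww^\top$ is the
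summand given by $(\alpha^2,\alpha\beta,\beta^2)\in\cQ$. Conversely, for
$(a,b,c)\in\cQ$, write $b=\theta\sqrt{ac}$ with $\theta\in[0,1]$ and put
$v:=\sqrt a\,e_p+\sqrt c\,e_q$. The corresponding summand equals
$\theta vv^\top+(1-\theta)(a\,e_pe_p^\top+c\,e_qe_q^\top)$, which lies in $\cK$.
\end{proof}

The second lemma is the familiar fact that a nonnegative rank-one matrix is
determined by its row and column sums.

\begin{lemma}\label{lem:margins}
The map $X\mapsto(y,z):=(Xe,X^\top e)$ sends $\tT$ onto $\cP$, and
$yz^\top=(e^\top y)X$ for every $X\in\tT$.
\end{lemma}

\begin{proof}
If $X=fg^\top\in\tT$, then $(y,z)\in\cP$ by definition, and
$yz^\top=(g^\top e)(e^\top f)fg^\top=(e^\top y)X$. Conversely, let
$(y,z)\in\cP$ and $s:=e^\top y=e^\top z$. If $s>0$, take $X:=yz^\top/s$. If
$s=0$, then $y$ and $z$ vanish, and we take $X:=0$. This matrix is nonnegative,
has rank at most one, and has row sums $y$ and column sums $z$. Hence, it lies
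in $\tT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cC$ denote the right-hand side of \eqref{eq:hull}. By
Lemma~\ref{lem:cone}, it is convex and second-order cone representable. We check
the two inclusions.

\medskip
\noindent $\cC\subseteq\conv(\tT)$:
Take $W$ as in \eqref{eq:hull}, and write $W=\sum_k\lambda_kw^k(w^k)^\top$ with
$\lambda_k\ge0$ and $w^k\in\Delta$. Put $s_k:=e^\top Yw^k\ge0$. Since
$(Yw^k,Zw^k)\in\cP$, Lemma~\ref{lem:margins} gives $X^k\in\tT$ with
$(Yw^k)(Zw^k)^\top=s_kX^k$. Therefore,
\[
YWZ^\top=\sum_k\lambda_ks_kX^k
\qquad\text{and}\qquad
\sum_k\lambda_ks_k=e^\top YWe\in[\delta,1].
\]
If the weights $\lambda_ks_k$ sum to one, this is a convex combination of points
of $\tT$. Otherwise $\delta=0$, and we place the remaining weight on $0\in\tT$.

\medskip
\noindent $\conv(\tT)\subseteq\cC$:
It suffices to show that each $X\in\tT$ lies in $\cC$. If $X=0$, then $\delta=0$
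and we take $W=0$. Otherwise, Lemma~\ref{lem:margins} gives $X=yz^\top/s$ with
$(y,z)\in\cP$ and $s:=e^\top y>0$. Since $s\in[L,U]$, the points of $\cP$ with
total $s$ form a product of polytopes, $\cP_s=\cA_s\times\cB_s$, where
\[
\cA_s:=\{\hat y:\ l\le\hat y\le u,\ e^\top\hat y=s\},\qquad
\cB_s:=\{\hat z:\ l'\le\hat z\le u',\ e^\top\hat z=s\}.
\]
Write $y=\sum_i\alpha_iy^i$ and $z=\sum_j\beta_jz^j$ as convex combinations of
vertices of $\cA_s$ and $\cB_s$. Then
$X=\sum_{i,j}\alpha_i\beta_j\,y^i(z^j)^\top/s$ is a convex combination, and each
$(y^i,z^j)$ is a vertex of $\cP_s$. As $\cC$ is convex, we may assume that
$(y,z)$ itself is a vertex of $\cP_s$.

By \eqref{eq:vertices}, $\cP_s$ is the image of the polytope
\[
\Delta_s:=\{w\in\mathbb{R}_+^N:\ e^\top w=1,\ \ e^\top Yw=s\}
\]
under the linear map $w\mapsto(Yw,Zw)$. Every vertex of the image is the image
of a vertex, so $(y,z)=(Yw,Zw)$ for some vertex $w$ of $\Delta_s$. Being a basic
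feasible solution of a system of two equations, $w$ has at most two nonzero
entries. Hence $W:=ww^\top/s$ lies in $\cK$, and
\[
YWZ^\top=yz^\top/s=X,\qquad e^\top YWe=(e^\top Yw)(w^\top e)/s=1.
\]
Thus $X\in\cC$.
\end{proof}

\subsection{Size and Scope of the Representation}\label{sec:size}

To see the formula in a small case, take $m=n=2$, $l=l'=(1,0)$, $u=u'=(1,1)$,
$L=1$ and $U=2$. Then $\cP$ is the segment $y=z=(1,t)$, $t\in[0,1]$, and
\[
\tT=\left\{\frac1{1+t}\begin{bmatrix}1&t\\t&t^2\end{bmatrix}:\ t\in[0,1]\right\},
\qquad Y=Z=\begin{bmatrix}1&1\\0&1\end{bmatrix}.
\]
Theorem~\ref{thm:main} describes the region between this conic arc and its chord
as
\[
\conv(\tT)=\left\{\begin{bmatrix}a+2b+c&b+c\\b+c&c\end{bmatrix}:\
(a,b,c)\in\cQ,\ \ a+3b+2c=1\right\}.
\]

In general, $N$ can be exponential in $m+n$. The construction of \citet{jk} is
exponential as well, since it ranges over $mn2^{m+n-2}$ patterns of active
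bounds. The next result shows that one three-dimensional cone per pattern is
enough. The summands of \eqref{eq:cone} with $p=q$ are nonnegative multiples of
$e_pe_p^\top$ and need no conic constraint.

\begin{proposition}\label{prop:size}
There is a set of at most $mn2^{m+n-2}$ pairs $p<q$ such that \eqref{eq:hull}
remains true when all other summands with $p<q$ are deleted from \eqref{eq:cone}.
\end{proposition}

\begin{proof}
There are at most $mn2^{m+n-2}$ ways to fix $m-1$ entries of $y$ and $n-1$
entries of $z$ at their bounds. Each gives a face of $\cP$ of dimension at most
one, because $e^\top y=e^\top z$ links the two remaining entries. Keep the pair
$p<q$ if the $p$-th and $q$-th vertices of $\cP$ are the endpoints of such a
face.

This replaces $\cK$ by a convex subcone, so we only need to check that the
subcone contains the matrix $ww^\top/s$ constructed in the proof of
Theorem~\ref{thm:main}. This is clear if $w$ has one nonzero entry, so let its
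support be $\{p,q\}$ with $p<q$. As vertices of $\cA_s$ and $\cB_s$, the vectors
$y$ and $z$ have at least $m-1$ and $n-1$ entries at their bounds, respectively.
Thus $(y,z)$ lies in one of the faces above. Since $w_p,w_q>0$, this face
contains the $p$-th and $q$-th vertices, and the pair was kept.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} does not use the fact that the bounds define
boxes. Given any polytopes $\cA\subseteq\mathbb{R}_+^m$ and
$\cB\subseteq\mathbb{R}_+^n$, replace the row and column bounds by $Xe\in\cA$
and $X^\top e\in\cB$, and change $\cP$ accordingly. Each slice $\cP_s$ is still
a product, so \eqref{eq:hull} holds with the same proof, where again $\delta=0$
exactly when $0\in\tT$. This covers, for instance, capacities shared by several
incoming arcs or by several outgoing arcs.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We gave a self-contained proof of the representability theorem of \citet{jk} by
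exhibiting the convex hull as a linear image of one fixed cone cut by a
normalization constraint. The proof also shows why second-order cones suffice.
Fixing the throughput decouples the inflows from the outflows at the cost of one
additional equation, so only two vertices of $\cP$ ever have to be mixed at a
time.

\end{document}
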